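# The Optimal Fluctuation Exponent of Deterministic Methods for Pseudomonotone Variational Inequalities in Infinite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study common solutions of a continuous pseudomonotone variational inequality and the fixed point problem of a fixed-point closed Bregman quasi-nonexpansive mapping in a $p$-uniformly convex Banach space. If a common solution exists, our inertial method converges strongly to the one nearest to its anchor in Bregman distance. It makes $O(\varepsilon^{-p})$ fluctuations of size $\varepsilon$, with a constant depending only on the space and that distance. For continuously differentiable convex constraints with a known Slater point, it uses only half-spaces. Our principal result is a converse. Let $E$ be any infinite-dimensional Banach space, and let $p_E$ be the infimum of the $p$ for which $E$ has an equivalent $p$-uniformly convex norm. For $\varepsilon<1/3$, every convergent deterministic method makes at least $(3\varepsilon)^{-p_E}-1$ such fluctuations in the worst case, already for monotone Lipschitz operators with a zero in the unit ball. Hence uniform fluctuation bounds exist exactly in superreflexive spaces, and the optimal exponent is $p_E$.

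**Keywords:** variational inequality problem; Bregman quasi-nonexpansive mapping; strong convergence; fluctuation bound; superreflexive Banach space

## 1. Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and an operator $F:E\to E^*$. The variational inequality problem asks for $x\in C$ with

$$\langle Fx,y-x\rangle\ge0\qquad\forall y\in C. \tag{1}$$

Its solution set is denoted by $VI(C,F)$. Given also $T:E\to E$, we seek a point of $\Psi:=VI(C,F)\cap\operatorname{Fix}(T)$.

For monotone Lipschitz operators in Hilbert spaces, Tseng [2] obtained weak convergence, for small $\lambda>0$, of

$$z_n=P_C(a_n-\lambda Fa_n),\qquad a_{n+1}=z_n-\lambda(Fz_n-Fa_n).$$

Maluleka, Ugwunnadi, Aphane, Abass and Khan [1] added inertia and a Halpern anchor $u$. They also replaced $C$ by a polyhedron $C_n$ obtained by linearizing the constraints, a device that goes back to Fukushima [3]. With $J$ the duality mapping, their scheme is

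$$\begin{cases}u_n=J^{-1}(Ja_n+\theta_n(Ja_n-Ja_{n-1})),\\ z_n=\Pi_{C_n}J^{-1}(Ju_n-\lambda_nFu_n),\\ w_n=J^{-1}(Jz_n-\lambda_n(Fz_n-Fu_n)),\\ a_{n+1}=J^{-1}(\varrho_nJu+\eta_nJw_n+\sigma_nJTw_n).\end{cases}\tag{2}$$

Theorem 1 of [1] asserts that $a_n\to\Pi_\Psi u$ under three main hypotheses: $E$ is $p$-uniformly convex and uniformly smooth; $F$ is pseudomonotone, Lipschitz and weakly sequentially continuous; and $T$ is Bregman strongly nonexpansive. Example 1 below shows that the use of $C_n$ in that statement needs correction.

A second approach projects the anchor onto an intersection of cuts. Bello Cruz and Iusem [4] did this for monotone problems in Hilbert spaces. Díaz Millán [5] recently eliminated $P_C$ by using a Slater point and an oracle for the Minty gap. Shrinking projection methods [6,7] keep every earlier cut, and in return need no demiclosedness.

In infinite dimensions, no deterministic method has a uniform rate of convergence in norm (see Theorem 2). One can still ask how often the iterates move by $\varepsilon$. Such fluctuation bounds are stronger than rates of metastability [8,9], the usual quantitative statements for Halpern-type iterations [10]. Avigad and Rute [8] proved them for linear ergodic averages in $p$-uniformly convex spaces. Scheme (2) has no uniform bound of this kind even in the plane (Example 2).

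**Question 1:** In which Banach spaces can (1) be solved with a uniform bound on the number of fluctuations, and what is the best exponent?

We answer this question for deterministic methods.

- Theorem 1 obtains the limit $\Pi_\Psi u$ together with a uniform $p$-variation bound in $p$-uniformly convex spaces. It needs no smoothness of $E$, no Lipschitz or weak continuity of $F$, and no demiclosedness of $T$. It stores $O(\log n)$ half-spaces. Replacing $C$ by half-spaces requires $C^1$ constraints and a Slater point.
- Theorem 2 gives the lower bound $(3\varepsilon)^{-p_E}-1$ for every convergent method in every infinite-dimensional space. Thus $p$-uniform convexity for some $p$ is necessary, up to renorming.
- Theorem 3 shows that $E$ has an equivalent $p$-uniformly convex norm exactly when $\ell_p(E)$ admits a convergent method with uniformly bounded $p$-variation.

If all cuts are kept, a variation bound follows directly from the projection inequality used in [6,7]. Our main contribution is therefore the converse.

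Several ideas are borrowed. Anchoring half-spaces and cuts at feasible points are used as in [4,5], and the Slater correction is classical (see [5]). The lower bound combines a resisting oracle in the sense of Nemirovski and Yudin [11] with a counting version of nested convex body chasing [12]. The link between online prediction and uniform convexity comes from [13,14], and our renorming step follows ideas of Pisier [15] and Lancien [16]. A self-improvement property related to Lemma 9 was found for a non-sequential margin dimension in [17].

## 2. Preliminaries

We write $B_E$ for the closed unit ball and $t_+=\max\{t,0\}$. For $p\ge2$, a space is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. Put

$$p_E=\inf\{p\ge2:\ E\text{ has an equivalent $p$-uniformly convex norm}\},\qquad\inf\emptyset=\infty .$$

Let $J_p$ be the subdifferential of $\|\cdot\|^p/p$. Fix a selection $J$ of it, which is unique when $E$ is smooth, and set

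$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle Jy,x-y\rangle .$$

We denote by $\Pi_Ku$ the minimizer of $\Delta_p(\cdot,u)$ on $K$.

The operator $F$ is *pseudomonotone on $C$* if, for $x,y\in C$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The mapping $T$ is *Bregman quasi-nonexpansive* if $\Delta_p(v,Tx)\le\Delta_p(v,x)$ for all $v\in\operatorname{Fix}(T)$ and $x\in E$. It is *fixed-point closed* [7] if $x_n\to x$ and $Tx_n\to x$ in norm imply $Tx=x$.

**Definition 1** ([8]). For a sequence $a=(a_n)$, let $N_\varepsilon(a)$ be the supremum of the $k$ for which there are indices $i_1<j_1\le\dots\le i_k<j_k$ with $\|a_{j_l}-a_{i_l}\|\ge\varepsilon$ for all $l$. Let

$$V_p(a)=\sup_{n_1<n_2<\cdots}\sum_k\|a_{n_{k+1}}-a_{n_k}\|^p .$$

Since $\varepsilon^pN_\varepsilon(a)\le V_p(a)$, a sequence with $V_p(a)<\infty$ is Cauchy.

**Definition 2.** Let $\mathcal M(E)$ be the class of monotone, $1$-Lipschitz, weak-to-norm sequentially continuous operators $F:E\to E^*$ that have a zero in $B_E$. A *method* is a deterministic rule that chooses an iterate $a_n$ and a test point $x_n$ from the values $Fx_1,\dots,Fx_{n-1}$. It is *convergent* if, for every $F\in\mathcal M(E)$, its iterates converge weakly to a zero of $F$.

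This class corresponds to $C=E$ and $T=I$. Memory and computation are unrestricted. A procedure using finitely many evaluations per iterate fits the definition after repeating iterates, which changes neither $N_\varepsilon$ nor $V_p$.

We use the following known results.

**Lemma 1** ([18]). *$E$ is $p$-uniformly convex if and only if, for some $c>0$,*

$$\left\|\tfrac{x+y}2\right\|^p+c\|x-y\|^p\le\tfrac12(\|x\|^p+\|y\|^p)\qquad\forall x,y\in E. \tag{3}$$

*In this case there is $\pi_p>0$ such that*

$$\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle\xi,x-y\rangle\ge\pi_p\|x-y\|^p\qquad\forall x,y\in E,\ \xi\in J_py. \tag{4}$$

**Lemma 2** ([15]). *$E$ is superreflexive if and only if $p_E<\infty$. Let $p\ge2$, and suppose there is $A$ such that*

$$\sum_k\|d_k\|_{L_p}^p\le A\|M\|_{L_p}^p$$

*for all $N$ and all $M:\{\pm1\}^N\to E$, where the $d_k$ are the martingale differences of $M$ for the coordinate filtration and uniform measure. Then $E$ has an equivalent $p$-uniformly convex norm.*

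**Lemma 3** (Dvoretzky [19]). *For every $n$, an infinite-dimensional Banach space contains vectors $e_1,\dots,e_n$ with $\|t\|_2\le\|\sum_kt_ke_k\|\le2\|t\|_2$ for all $t\in\mathbb R^n$.*

Let $X$ be a Banach space. A *tree of depth $n$* is a family $f_k(\sigma)\in B_{X^*}$, for $k\le n$ and $\sigma\in\{\pm1\}^n$, in which $f_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. A set $K\subset X$ *shatters the tree with margin $\varepsilon$* if there are real numbers $r_k(\sigma)$, with the same dependence, such that each $\sigma$ admits $x\in K$ with

$$\sigma_k\big(\langle f_k(\sigma),x\rangle-r_k(\sigma)\big)\ge\varepsilon\qquad(k\le n).$$

Let $D(\varepsilon)$ be the supremum of the depths of trees shattered by $B_X$ with margin $\varepsilon$. Let $\mathcal R_n$ be the supremum, over trees of depth $n$, of $\frac1n\mathbb E\|\sum_k\sigma_kf_k(\sigma)\|$.

**Lemma 4** ([13], applied to $B_X$ as a class of functions on $B_{X^*}$). *For $0<\alpha\le1$,*

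$$\mathcal R_n\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{D(\beta/2)\log(2en/\beta)}\,d\beta .$$

**Lemma 5** ([20]). *If $\chi$ is proper, convex and lower semicontinuous on a Hilbert space, then $y\mapsto\min_z\{\chi(z)+\frac12\|y-z\|^2\}$ is convex and Fréchet differentiable with a $1$-Lipschitz gradient.*

## 3. Main Result

**Assumption 1.**

- (L1) $E$ is $p$-uniformly convex.
- (L2) One of the following holds.
  - (a) $C$ is any nonempty closed convex set. We put $C(y)=C$ and let $R$ be the metric projection onto $C$.
  - (b) $C=\{g\le0\}$, where $g=\max_{i\le m}g_i$, each $g_i:E\to\mathbb R$ is convex and continuously Fréchet differentiable, and a point $\hat x$ with $g(\hat x)<0$ is given. We put
  $$C(y)=\{x:g_i(y)+\langle g_i'(y),x-y\rangle\le0,\ i\le m\},\qquad Rw=w+\frac{g(w)_+}{g(w)_+-g(\hat x)}(\hat x-w).$$
- (L3) $F:E\to E^*$ is norm continuous, and is pseudomonotone on $C$.
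- (L4) $T:E\to E$ is Bregman quasi-nonexpansive and fixed-point closed.
- (L5) $\Psi\ne\emptyset$.

In both cases of (L2), convexity gives $C\subset C(y)$ and $Rw\in C$.

---

**Algorithm 1.** Inertial hybrid method with logarithmic memory.

**Initialization:** Choose $u\in E$, $\lambda>0$ and any bounded real sequence $(\theta_n)$. Put $a_0=a_1=u$ and $Q_1=E$. Let $M_n=\lceil2\log_2(n+1)\rceil$, and let $1/t_n$ be the largest power of $2$ dividing $n$.

**Step 1.** Compute $u_n=a_n+\theta_n(a_n-a_{n-1})$ and

$$z_n=\operatorname*{argmin}_{z\in C(u_n)}\Big\{\lambda\langle Fu_n,z-u_n\rangle+\tfrac1p\|z-u_n\|^p\Big\},\qquad y_n=R\big(u_n+t_n(z_n-u_n)\big).$$

Set

$$H_n=\{x\in C(u_n):\ \langle Fy_n,x-y_n\rangle\le0,\ \ \Delta_p(x,Tu_n)\le\Delta_p(x,u_n)\}.$$

**Step 2.** Put $L_n=\Delta_p(a_n,u)$. For $1\le j\le M_n$, set

$$c_j(n)=\begin{cases}n,&\text{if }j>M_{n-1}\text{ or }L_n>(1+2^{-j})L_{c_j(n-1)},\\ c_j(n-1),&\text{otherwise.}\end{cases}$$

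**Step 3.** Compute

$$a_{n+1}=\Pi_{P_n}u,\qquad P_n=H_n\cap Q_n\cap\bigcap_{j\le M_n}Q_{c_j(n)}.$$

Choose $\xi_{n+1}\in J_pa_{n+1}$ so that $P_n$ is contained in

$$Q_{n+1}=\{x:\langle\xi_{n+1}-Ju,x-a_{n+1}\rangle\ge0\}.$$

Replace $n$ by $n+1$ and return to Step 1.

---

**Remark 1.** Each iteration evaluates $F$ twice and $T$ once, with no line search. In case (b), $P_n$ is defined by at most $m+3+M_n$ affine inequalities. If $E$ is smooth, then $\xi_n=Ja_n$.

**Remark 2.** A Bregman strongly nonexpansive mapping in the sense of [1] satisfies (L4). Indeed, $\Delta_p(v,Tx)\le\Delta_p(v,x)$ holds for each asymptotic fixed point $v$, and taking $x=v$ gives $Tv=v$. Thus case (a) covers every problem considered in [1], and case (b) covers those with $C^1$ constraints and a known Slater point.

**Lemma 6.** *Under Assumption 1, the algorithm is well defined, $\Psi\subset Q_n$, and*

$$\pi_p\|x-a_n\|^p\le\Delta_p(x,u)-L_n\qquad\forall x\in Q_n. \tag{5}$$

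*The sequence $(L_n)$ is nondecreasing and bounded.*

**Proof.** Let $x\in\Psi$. Since $y_n\in C$, pseudomonotonicity gives $\langle Fy_n,x-y_n\rangle\le0$. With (L2) and (L4), this yields $x\in H_n$.

Suppose $\Psi\subset Q_k$ for all $k\le n$. Then $P_n$ is a closed convex set containing $\Psi$. The minimizers $z_n$ and $a_{n+1}$ exist and are unique by reflexivity, coercivity and strict convexity. The optimality condition at $a_{n+1}$ supplies $\xi_{n+1}$, and so $\Psi\subset P_n\subset Q_{n+1}$.

For $x\in Q_n$, with $\xi_1=Ju$, we have

$$\Delta_p(x,u)-L_n\ge\tfrac1p\|x\|^p-\tfrac1p\|a_n\|^p-\langle\xi_n,x-a_n\rangle ,$$

so (4) gives (5). Taking $x=a_{n+1}$, and then $x\in\Psi$, proves the last assertion. □

**Lemma 7.** *Under Assumption 1, for $k<n$,*

$$\pi_p\|a_n-a_k\|^p\le3^{p-1}\Big(5(L_n-L_k)+\frac{2L_k}{(k+1)^2}\Big). \tag{6}$$

**Proof.** Put $\delta=L_n-L_k$. If $\delta>L_k/2$, we compare both points with $u$ and obtain

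$$\pi_p\|a_n-a_k\|^p\le2^{p-1}(L_n+L_k)\le2^{p-1}\cdot5\delta .$$

Otherwise, let $j\in\{1,\dots,M_k\}$ be maximal with $\delta\le2^{-j}L_k$. Put $c=c_j(k)$ and $c'=c_j(n)$. Step 2 gives $L_k-L_c\le2^{-j}L_k$. Since $L_n\le(1+2^{-j})L_k$, the index $c_j$ changes at most once during $(k,n]$. By Step 3, it follows that

$$a_k\in Q_c,\qquad a_{c'}\in Q_c,\qquad a_n\in Q_{c'}.$$

Applying (5) three times gives

$$\pi_p\|a_n-a_k\|^p\le3^{p-1}\big[(L_k-L_c)+(L_{c'}-L_c)+(L_n-L_{c'})\big]\le3^{p-1}(\delta+2^{1-j}L_k).$$

If $j<M_k$, maximality gives $2^{1-j}L_k<4\delta$. If $j=M_k$, then $2^{-j}\le(k+1)^{-2}$. In both cases (6) follows. □

**Lemma 8.** *Under Assumption 1, if $a_n\to\bar x$ in norm, then $\bar x\in\Psi$.*

**Proof.** Since $(\theta_n)$ is bounded, $u_n\to\bar x$. Passing to the limit in $a_{n+1}\in C(u_n)$ gives $\bar x\in C$. Moreover,

$$\pi_p\|a_{n+1}-Tu_n\|^p\le\Delta_p(a_{n+1},u_n)\le\langle Ja_{n+1}-Ju_n,a_{n+1}-u_n\rangle\to0 .$$

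Hence $Tu_n\to\bar x$, and $T\bar x=\bar x$.

Suppose $\langle F\bar x,v-\bar x\rangle<0$ for some $v\in C$. Moving $v$ towards $\bar x$, we may assume that

$$\lambda\langle F\bar x,v-\bar x\rangle+\tfrac1p\|v-\bar x\|^p<-\lambda\gamma$$

for some $\gamma>0$. Put $d_n=z_n-u_n$. Since $v\in C(u_n)$, for large $n$ we have $\lambda\langle Fu_n,d_n\rangle+\|d_n\|^p/p\le-\lambda\gamma$. Consequently, for some $d>0$ and all large $n$,

$$\langle Fu_n,d_n\rangle\le-\gamma,\qquad\|d_n\|\le d. \tag{7}$$

Let $\omega(t)$ be the supremum, over $\|x-\bar x\|\le2dt$, of $\|Fx-F\bar x\|$ and, in case (b), of all $\|g_i'(x)-g_i'(\bar x)\|$. Then $\omega(t)\to0$ as $t\to0$.

Fix a small $t$ of the form $2^{-l}$, and let $n\to\infty$ through the infinitely many indices with $t_n=t$. Put $w_n=u_n+td_n$. We claim that

$$\limsup\|y_n-w_n\|\le At\,\omega(t), \tag{8}$$

with $A$ independent of $t$. In case (a), $\|y_n-w_n\|=\operatorname{dist}(w_n,C)\le\|u_n-\bar x\|\to0$. In case (b), convexity and $z_n\in C(u_n)$ give, for large $n$,

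$$g_i(w_n)\le g_i(u_n)+t\langle g_i'(w_n),d_n\rangle\le(1-t)g_i(u_n)+2dt\,\omega(t).$$

Since $g_i(\bar x)\le0$, the formula for $R$ yields (8) with $A=2d(\|\hat x-\bar x\|+2d)/|g(\hat x)|$.

If $A\omega(t)<d/2$, then eventually $\|y_n-\bar x\|\le2dt$. As $a_{n+1}\in H_n$,

$$0\ge\langle Fy_n,a_{n+1}-y_n\rangle=-t\langle Fy_n,d_n\rangle+\langle Fy_n,(a_{n+1}-u_n)+(w_n-y_n)\rangle .$$

Using (7) and (8), letting $n\to\infty$ and dividing by $t$, we find

$$0\ge\gamma-2d\,\omega(t)-A\big(\|F\bar x\|+\omega(t)\big)\omega(t).$$

This is false for small $t$. Hence $\bar x\in VI(C,F)$. □

**Theorem 1.** *Under Assumption 1, the sequence $a=(a_n)$ of Algorithm 1 converges strongly to $\bar x=\Pi_\Psi u$, and*

$$V_p(a)\le\frac{3^{p+1}}{\pi_p}\Delta_p(\bar x,u),\qquad N_\varepsilon(a)\le\frac{3^{p+1}\Delta_p(\bar x,u)}{\pi_p\,\varepsilon^p}\quad(\varepsilon>0).$$

**Proof.** Let $L=\lim L_n$. Summing (6) along any increasing sequence of indices gives $\pi_pV_p(a)\le7\cdot3^{p-1}L\le3^{p+1}L$. Thus $a_n$ converges to some $\bar x$, and $L=\Delta_p(\bar x,u)$. By Lemma 8, $\bar x\in\Psi$. Finally, (5) gives

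$$\pi_p\|x-\bar x\|^p\le\Delta_p(x,u)-\Delta_p(\bar x,u)\qquad\forall x\in\Psi ,$$

so $\bar x$ is the unique minimizer of $\Delta_p(\cdot,u)$ on $\Psi$. □

We now turn to the converse, for which Assumption 1 is dropped. Let $X$ be a Banach space. For $K\subset X$, $y\in X$ and $f\in B_{X^*}$, put

$$K_\varepsilon[y,f]=\{x\in K:\langle f,x-y\rangle\ge\varepsilon\}.$$

Define a rank $\rho_\varepsilon(K)\in\{0,1,\dots,\infty\}$ recursively:

- $\rho_\varepsilon(K)\ge1$ means that $K\neq\emptyset$.
- For $n\ge1$, $\rho_\varepsilon(K)\ge n+1$ means that every $y\in X$ admits $f\in B_{X^*}$ with $\rho_\varepsilon(K_\varepsilon[y,f])\ge n$.

By induction, the rank is nondecreasing in $K$ and nonincreasing in $\varepsilon$. It is unchanged by translating $K$, or by scaling $K$ and $\varepsilon$ together. If $1\le\rho_\varepsilon(K)<\infty$, there is a point $y$, called a *center* of $K$, such that $\rho_\varepsilon(K_\varepsilon[y,f])<\rho_\varepsilon(K)$ for all $f\in B_{X^*}$. We write $\rho(\varepsilon)=\rho_\varepsilon(B_X)$.

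**Lemma 9.** *For $\varepsilon,\eta\in(0,1)$, we have $\rho(\varepsilon\eta)\le\rho(\varepsilon)\rho(\eta)$.*

**Proof.** We may assume that both factors are finite. Put $\beta=\rho(\eta)$. We show by induction on $n$ that every convex $K$ with $\rho_\varepsilon(K)\le n$ satisfies $\rho_{\varepsilon\eta}(K)\le n\beta$. The case $n=0$ is trivial.

Let $\rho_\varepsilon(K)=n\ge1$, let $y$ be a center of $K$, and put $U=y+\varepsilon B_X$. Then $\rho_{\varepsilon\eta}(U)=\beta$. It suffices to prove that every convex $K'\subset K$ satisfies

$$\rho_{\varepsilon\eta}(K')\le(n-1)\beta+\rho_{\varepsilon\eta}(K'\cap U). \tag{9}$$

We use a second induction, on $k=\rho_{\varepsilon\eta}(K'\cap U)$.

If $k=0$, then $K'$ misses $U$. By the Hahn–Banach theorem, $K'\subset K_\varepsilon[y,f]$ for some $f\in B_{X^*}$. Thus $\rho_\varepsilon(K')\le n-1$, and the first induction gives (9).

If $k\ge1$, let $y'$ be a center of $K'\cap U$ at scale $\varepsilon\eta$. For every $f\in B_{X^*}$, the convex set $K''=K'_{\varepsilon\eta}[y',f]$ has $\rho_{\varepsilon\eta}(K''\cap U)\le k-1$. Hence $\rho_{\varepsilon\eta}(K'')\le(n-1)\beta+k-1$. The definition of the rank, applied at $y'$, gives (9). □

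**Lemma 10.** *If $X$ is infinite-dimensional, then $\rho(\varepsilon)\ge\varepsilon^{-p_X}$ for every $\varepsilon\in(0,1)$. When $p_X=\infty$, this means that $\rho(\varepsilon)=\infty$.*

**Proof.** Suppose $\rho(\varepsilon)=\varepsilon^{-r}<\infty$. We must show that $p_X\le r$.

*Step 1: a bound on $\mathcal R_n$.* Lemma 9 and monotonicity give $\rho(\eta)\le\rho(\varepsilon)\eta^{-r}$ for $0<\eta\le1$.

If $K$ shatters a tree of depth $n$ with margin $\eta$, then $\rho_\eta(K)\ge n+1$. Indeed, given $y$, choose $\sigma_1$ with $\sigma_1(\langle f_1,y\rangle-r_1)\le0$. Then $K_\eta[y,\sigma_1f_1]$ shatters the corresponding subtree, and induction applies. Therefore

$$D(\eta)\le\rho(\varepsilon)\eta^{-r}. \tag{10}$$

The coordinate functionals of the vectors in Lemma 3 extend to elements of $B_{X^*}$. The points $(2\sqrt n)^{-1}\sum_k\sigma_ke_k\in B_X$ then show that $D(1/(2\sqrt n))\ge n$. By (10), $r\ge2$.

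Lemma 4 with $\alpha=n^{-1/r}$ now yields $\mathcal R_n=O(n^{-1/r}\log^{3/2}(2n))$. Fix $r'>r$. There is $A\ge1$ such that $\mathcal R_n\le\tau_n:=An^{-1/r'}$ for all $n$.

*Step 2: convexity at one scale.* Fix $n$. For $0\le k\le n$ and $\xi\in X^*$, let

$$U_k(\xi)=\sup\mathbb E\Big\|\xi+\sum_{i\le k}\sigma_if_i(\sigma)\Big\|,$$

with the supremum over trees of depth $k$. These functions are even and satisfy $\|\xi\|\le U_k(\xi)\le\|\xi\|+n\tau_n$. Joining two trees at a root $f\in B_{X^*}$ gives

$$\tfrac12\big(U_k(\xi+f)+U_k(\xi-f)\big)\le U_{k+1}(\xi)\qquad(k<n).$$

By telescoping, the average $U=\frac1n\sum_{k<n}U_k$ satisfies

$$\tfrac12\big(U(\xi+f)+U(\xi-f)\big)\le U(\xi)+\tau_n .$$

The function $U^*(x)=\sup_\xi\{\langle\xi,x\rangle-U(\xi)\}$ is even and convex, and maps $B_X$ into $[-n\tau_n,0]$. Test $U^*(x)$ with $\xi+f$ and $U^*(y)$ with $\xi-f$, and take suprema over $\xi$ and $f$. This gives

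$$\tfrac12\big(U^*(x)+U^*(y)\big)-U^*\big(\tfrac{x+y}2\big)\ge\tfrac12\|x-y\|-\tau_n .$$

Call the left side the *midpoint gap*. Thus $W_n=U^*/(n\tau_n)$ maps $B_X$ into $[-1,0]$, and its midpoint gap is at least $1/n$ whenever $\|x-y\|\ge4\tau_n$.

*Step 3: the norm.* Fix $\gamma>0$, and put $W=\sum_{j\ge0}2^{-j\gamma}W_{2^j}$ and $q=r'(1+\gamma)$. For distinct $x,y\in B_X$, take the least $j$ with $4\tau_{2^j}\le\|x-y\|$. Then $j\ge1$ and $2^{-j}\ge\frac12(\|x-y\|/4A)^{r'}$. Hence the midpoint gap of $W$ is at least $2^{-j(1+\gamma)}\ge c\|x-y\|^q$ for a constant $c>0$.

The function $W$ is bounded, even and convex. After adding a constant and rescaling, which changes $c$, we may assume $0=W(0)\le W\le1$. Put

$$G=W+\|\cdot\|,\qquad B'=\{x\in B_X:G(x)\le\tfrac12\}.$$

Since $\|x\|\le G(x)\le2\|x\|$, we have $\frac14B_X\subset B'\subset\frac12B_X$. As $G$ is continuous in the interior of $B_X$, the set $B'$ is the closed unit ball of an equivalent norm $|\cdot|$.

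Let $x,y\in B'$, $z=(x+y)/2$ and $\delta=c\|x-y\|^q$. Then $0\le G(z)\le\frac12-\delta$ and $G(2z)\le2$. Convexity gives $G((1+\delta/2)z)\le\frac12$, so $|z|\le1-\delta/4$. The new norm is therefore $q$-uniformly convex. Letting $r'\downarrow r$ and $\gamma\downarrow0$ proves $p_X\le r$. □

The next lemma turns successive cuts into a single operator. Choose $v\in E$ and $e^*\in E^*$ with $\|v\|=\|e^*\|=\langle e^*,v\rangle=1$, and let $X=\ker e^*$.

A *strategy of length $N$* starts from $K_0=B_X$. In round $k\le N$ it is shown an arbitrary $y_k\in X$. It replies with $f_k\in B_{X^*}$ and $\eta_k>0$ such that

$$K_k=\{x\in K_{k-1}:\langle f_k,x-y_k\rangle\ge\eta_k\}\ne\emptyset .$$

**Lemma 11.** *Fix a convergent method on $E$, a strategy of length $N\ge1$ and an index $n_1$. There are $F\in\mathcal M(E)$, a play of the strategy, and indices $n_1<\dots<n_{N+1}$ such that the iterates for $F$ satisfy*

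$$\|a_{n_{k+1}}-a_{n_k}\|\ge\eta_k/3\quad(k\le N),\qquad\operatorname{dist}(a_{n_1},F^{-1}0)\ge\eta_1/3 .$$

**Proof.** *Step 1: a family of operators.* Consider finite or infinite lists $\Lambda=((h_j,b_j))_j$. Here $b_j>0$, each $h_j:E\to\mathbb R$ is affine and $1$-Lipschitz, and $\sup_j|h_j(0)|<\infty$. Define

$$\Phi_\Lambda(x,s)=s+\tfrac12\sum_j2^{-j}(h_j(x)-b_js)_+^2,\qquad\varphi_\Lambda(x)=\min_{s\ge0}\Phi_\Lambda(x,s).$$

Let $\mathcal H$ be the Hilbert space of sequences with $\|z\|^2=\sum_j2^{-j}z_j^2<\infty$. The map $x\mapsto(h_j(x))_j\in\mathcal H$ is affine and $1$-Lipschitz. By dominated convergence, it is weak-to-norm sequentially continuous.

The function $\varphi_\Lambda$ is the composition of this map with the envelope in Lemma 5 for $\chi(z)=\sup_j(z_j/b_j)_+$. Hence $F_\Lambda:=\varphi_\Lambda'$ is monotone, $1$-Lipschitz and weak-to-norm sequentially continuous. Three further facts hold.

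(i) If $Z_\Lambda=\bigcap_j\{h_j\le0\}$ is nonempty, then $F_\Lambda^{-1}0=Z_\Lambda$. Indeed, $\varphi_\Lambda$ is convex, nonnegative, and zero exactly on $Z_\Lambda$.

(ii) If $\Lambda$ is finite and $2^{-j}b_jh_j(x)>1$ for some $j$, then every minimizer of $\Phi_\Lambda(x,\cdot)$ is positive. Indeed, the right derivative at $0$ is negative.

(iii) Suppose $s$ minimizes $\Phi_\Lambda(x,\cdot)$, and $\Lambda'$ extends $\Lambda$ by finitely or infinitely many pairs satisfying $h_j(x)\le b_js$. Then $F_{\Lambda'}x=F_\Lambda x$. Indeed, $\varphi_{\Lambda'}-\varphi_\Lambda$ is differentiable, nonnegative, and zero at $x$.

*Step 2: answering a test point.* We maintain a finite list $\Lambda$, the current set $K$ of the strategy, and a nondegenerate closed interval $I\subset[0,\frac16]$, such that

$$\tfrac56K+Iv\subset Z_\Lambda\cap B_E. \tag{11}$$

Initially $\Lambda$ is empty, $K=B_X$ and $I=[0,\frac16]$. Each answered point $x_i$ carries a number $s_i>0$. Whenever we append a pair $(h,b)$, we take $b$ so large that $h(x_i)\le bs_i$ for all answered points.

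To answer $x_n$, choose $\tau\neq\langle e^*,x_n\rangle$ in the interior of $I$. Append $h=\pm(\langle e^*,\cdot\rangle-\tau)$, with the sign chosen so that $h(x_n)>0$, and with $b$ also large enough for (ii) to apply at $x_n$. Replace $I$ by $\{t\in I:h(tv)\le0\}$, which preserves (11). Answer $F_\Lambda x_n$, and let $s_n>0$ minimize $\Phi_\Lambda(x_n,\cdot)$.

Suppose that, from some moment on, we only answer test points in this way. We obtain an infinite list $\Lambda_\infty$. The nested intervals have a common point, so (11) and (i) give $F_{\Lambda_\infty}\in\mathcal M(E)$. By (iii), this operator agrees with every answer. The iterates therefore converge weakly to a point of $Z_{\Lambda_\infty}$. In particular,

$$\lim_nh(a_n)\le0\quad\text{for every }h\text{ in the list}. \tag{12}$$

*Step 3: playing the strategy.* Put $Sx=\frac65(x-\langle e^*,x\rangle v)\in X$, so that $\|S\|\le\frac{12}5$. Answer test points until $a_{n_1}$ is produced.

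Once $a_{n_k}$ is known, show $y_k=Sa_{n_k}$ to the strategy. Replace $K$ by $K_k$ and append

$$h(x)=\tfrac13\big(\eta_k-\langle f_k,Sx-y_k\rangle\big).$$

This preserves (11). The function $h$ is $\frac45$-Lipschitz, and $h(a_{n_k})=\eta_k/3$. By (12), after finitely many further answers we reach an index $n_{k+1}>n_k$ with $h(a_{n_{k+1}})\le\eta_k/15$. Thus

$$\|a_{n_{k+1}}-a_{n_k}\|\ge\tfrac54\Big(\frac{\eta_k}3-\frac{\eta_k}{15}\Big)=\frac{\eta_k}3 .$$

After round $N$, answer test points forever and take $F=F_{\Lambda_\infty}$. The function $h$ of the first round is nonpositive on $F^{-1}0$, which gives the distance bound. □

**Theorem 2.** *Let $E$ be an infinite-dimensional Banach space. Every convergent method on $E$ satisfies*

$$\sup_{F\in\mathcal M(E)}N_\varepsilon(a)\ge(3\varepsilon)^{-p_E}-1\qquad(0<\varepsilon<1/3),$$

*where the right side is infinite if $p_E=\infty$. Moreover, for each $n$ there is $F\in\mathcal M(E)$ with $\operatorname{dist}(a_n,F^{-1}0)\ge1/3$.*

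**Proof.** The space $E$ is isomorphic to $X\oplus_p\mathbb R$, and (3) passes to this sum. Hence $p_E\le p_X$, and Lemma 10 gives $\rho(3\varepsilon)\ge(3\varepsilon)^{-p_E}$ for the rank in $X$.

Let $N$ be an integer with $1\le N\le\rho(3\varepsilon)-1$. By the definition of the rank, there is a strategy with $\eta_k=3\varepsilon$ that keeps $\rho_{3\varepsilon}(K_k)\ge N+1-k$. Lemma 11 gives $F\in\mathcal M(E)$ with $N_\varepsilon(a)\ge N$.

For the last assertion, take $n_1=n$ and play one round with $\eta_1=1$. The strategy replies with a norm-attaining unit functional $f_1$ whose sign is chosen so that $\langle f_1,y_1\rangle\le0$. □

**Corollary 1.** *Let $E$ be infinite-dimensional. For a convergent method, write $N(\varepsilon)=\sup_{F\in\mathcal M(E)}N_\varepsilon(a)$.*

1. *If $E$ is superreflexive, some convergent method has $N(\varepsilon)<\infty$ for all $\varepsilon>0$. Otherwise, every convergent method has $N(\varepsilon)=\infty$ for all $\varepsilon<1/3$.*
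2. *A convergent method with $N(\varepsilon)=o(\varepsilon^{-r})$ as $\varepsilon\to0$ exists if and only if $r>p_E$.*
3. *If $E$ is $p$-uniformly convex and $p=p_E$, the order $\varepsilon^{-p}$ of Algorithm 1 is optimal among convergent methods.*

**Proof.** Run Algorithm 1 with $C=E$, $T=I$ and $u=0$ in any equivalent $p$-uniformly convex norm, making the selections by a fixed rule. Theorem 1 gives $N(\varepsilon)=O(\varepsilon^{-p})$. Combine this with Theorem 2 and Lemma 2. □

The infimum $p_E$ does not record whether a particular exponent is attained. Passing to $\ell_p(E)$ detects this as well.

**Theorem 3.** *Let $E\ne\{0\}$ be a Banach space and $2\le p<\infty$. Then $E$ has an equivalent $p$-uniformly convex norm if and only if some convergent method on $\ell_p(E)$ satisfies*

$$\sup_{F\in\mathcal M(\ell_p(E))}V_p(a)<\infty .$$

**Proof.** Inequality (3) passes from $E$ to $\ell_p(E)$ by summation. Thus Theorem 1 gives the required method when such a norm exists.

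Conversely, let $A$ be the finite supremum. In Lemma 11, choose $v$ and $e^*$ supported on the first coordinate. Then $X$ contains $Y=L_p(\{\pm1\}^N;E)$ isometrically for every $N$.

Let $D_k:Y\to Y$ be the $k$th martingale difference operator. It is a conditional expectation followed by antisymmetrization in the $k$th variable, so $\|D_k\|\le1$. Fix $M\in B_Y$ and put

$$M^\sigma(\omega)=M(\sigma_1\omega_1,\dots,\sigma_N\omega_N).$$

Then $M^\sigma\in B_Y$ and $D_kM^\sigma=\sigma_kb_k(\sigma)$. Here $b_k(\sigma)\in Y$ depends only on $\sigma_1,\dots,\sigma_{k-1}$ and has norm $\eta_k:=\|D_kM\|$.

We build a strategy that chooses the signs in order. If $\eta_k=0$, it sets $\sigma_k=1$ and skips the round. Otherwise, compose a norming functional of $b_k(\sigma)$ with $D_k$, and extend the result to $f\in B_{X^*}$. Given $y_k$, choose $\sigma_k$ with $\sigma_k\langle f,y_k\rangle\le0$, and reply with $f_k=\sigma_kf$ and $\eta_k$. Every $M^\sigma$ with the chosen initial signs lies in $K_k$, so this is a valid strategy.

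Lemma 11 now gives $\sum_k\|D_kM\|^p\le3^pA$. By homogeneity, Lemma 2 supplies the norm. □

## 4. Examples

The first two examples are exact calculations for scheme (2). In both we take $p=2$, $T=I$, $\theta_n=0$ and $u=1$. In the step-size rule of [1] we use initial value $1$, increments $\delta_n=0$ and parameter $1/2$, so that $\lambda_n=1$ whenever $F$ is $\frac12$-Lipschitz. The weights $\varrho_n\in(0,1)$ are arbitrary subject to $\varrho_n\to0$ and $\sum\varrho_n=\infty$.

**Example 1.** Let $E=\mathbb R$, $g_1(x)=x^2$ and $F\equiv1$. Then $\Psi=C=\{0\}$ and $C_n=\{x:2a_nx\le a_n^2\}$. The scheme becomes $a_{n+1}=\varrho_n+(1-\varrho_n)z_n$, where

$$z_n\le a_n-1\ \text{ if }a_n\ge0,\qquad z_n=a_n/2\ \text{ if }a_n<0 .$$

If $a_n\to0$, the first alternative occurs only finitely often. For large $n$ we then have $0>a_{n+1}\ge\varrho_n+a_n/2$, so $\varrho_n\le|a_n|-|a_{n+1}|$. This contradicts $\sum\varrho_n=\infty$.

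Thus Theorem 1 of [1] fails as stated. Its proof tests (1) at $z_n$, which need not belong to $C$. Case (a) of our Theorem 1 applies to this problem.

**Example 2.** Let $E=C=\mathbb C\cong\mathbb R^2$, $g_1\equiv-1$, $a_1=1$ and $0<\kappa'<\kappa\le1/8$. Put $Fx=\phi(|x|)\,ix$, where $\phi=\kappa$ on $[0,\frac12]$, $\phi=\kappa'$ on $[\frac34,\infty)$, and $\phi$ is affine in between. This operator is $\frac12$-Lipschitz and vanishes only at $0$. It is pseudomonotone because $\langle ix,y-x\rangle=\langle iy,y-x\rangle$. Scheme (2) reads

$$a_{n+1}=\varrho_n+(1-\varrho_n)w_n,\qquad w_n=a_n-F(a_n-Fa_n).$$

Suppose it converges to $0$ for all these operators, and let $n_0$ be the first index with $|a_{n_0}|\le1/3$. Fix $\kappa$ and let $\kappa'\to0$. Each fixed iterate tends to $1$, so $n_0\to\infty$. Since $|w_n|\ge(1-\kappa-\kappa^2)|a_n|$, we have $|a_{n_0}|\ge1/4$ for small $\kappa'$.

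When $|a_n|\le2/5$, we have $w_n=\zeta a_n$, where $\zeta=1-\kappa^2-i\kappa$ and $1-\kappa^2\le|\zeta|^2\le1$. Hence, as $\kappa'\to0$,

$$a_{n_0+k}-\zeta^ka_{n_0}\to0\qquad(0\le k\le\kappa^{-2}).$$

The points $\zeta^ka_{n_0}$ have modulus at least $1/8$, and each step turns them by an angle between $\kappa/2$ and $2\kappa$. Thus $N_{1/8}(a)$ becomes arbitrarily large when first $\kappa$ and then $\kappa'$ are chosen small. For the same operators, Algorithm 1 has $N_\varepsilon(a)\le27\varepsilon^{-2}$.

**Example 3.** For $E=L_s[0,1]$ with $1<s<\infty$, the given norm is $p$-uniformly convex with $p=p_E=\max\{2,s\}$. The optimal worst-case number of fluctuations therefore has order $\varepsilon^{-\max\{2,s\}}$. In contrast, $(\bigoplus_n\ell_\infty^n)_{\ell_2}$ is reflexive but not superreflexive. There, no convergent method has a uniform bound on $N_{1/4}$.

## 5. Conclusions

Under Assumption 1, Algorithm 1 converges strongly to $\Pi_\Psi u$ with a $p$-variation bound depending only on the space and the Bregman distance from $u$ to $\Psi$. For deterministic methods in infinite dimensions, uniform fluctuation bounds exist exactly in superreflexive spaces, and the optimal exponent is $p_E$. Uniformly bounded $p$-variation on $\ell_p(E)$ characterizes $p$-uniform convexity of $E$ up to renorming. We have not determined whether $\ell_p(E)$ can be replaced by $E$ in Theorem 3, or whether Theorem 2 extends to randomized methods.

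## References

1. Maluleka, R.; Ugwunnadi, G.C.; Aphane, M.; Abass, H.A.; Khan, A.R. Modified Tseng method for solving pseudomonotone variational inequality problem in Banach spaces. *Symmetry* **2024**, *16*, 363.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
3. Fukushima, M. A relaxed projection method for variational inequalities. *Math. Program.* **1986**, *35*, 58–70.
4. Bello Cruz, J.Y.; Iusem, A.N. A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. *Numer. Funct. Anal. Optim.* **2009**, *30*, 23–36.
5. Díaz Millán, R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640, 2026.
6. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
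7. Bauschke, H.H.; Chen, J.; Wang, X. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639, 2012.
8. Avigad, J.; Rute, J. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory Dynam. Systems* **2015**, *35*, 1009–1027.
9. Kohlenbach, U.; Safarik, P. Fluctuations, effective learnability and metastability in analysis. *Ann. Pure Appl. Logic* **2014**, *165*, 266–304.
10. Dumitru, N.; Leuştean, L. Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798, 2026.
11. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
12. Bansal, N.; Böhm, M.; Eliáš, M.; Koumoutsos, G.; Umboh, S.W. Nested convex bodies are chaseable. arXiv:1707.05527, 2017.
13. Rakhlin, A.; Sridharan, K.; Tewari, A. Online learning via sequential complexities. *J. Mach. Learn. Res.* **2015**, *16*, 155–186.
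14. Srebro, N.; Sridharan, K.; Tewari, A. On the universality of online mirror descent. *Adv. Neural Inf. Process. Syst.* **2011**, *24*.
15. Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.* **1975**, *20*, 326–350.
16. Lancien, G. On uniformly convex and uniformly Kadec–Klee renormings. *Serdica Math. J.* **1995**, *21*, 1–18.
17. Ashlagi, Y.; Livni, R.; Moran, S.; Waknine, T. Margin in abstract spaces. arXiv:2603.07221, 2026.
18. Xu, H.-K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
19. Dvoretzky, A. Some results on convex bodies and Banach spaces. In *Proceedings of the International Symposium on Linear Spaces*; Jerusalem, 1961; pp. 123–160.
20. Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **1965**, *93*, 273–299.
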